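\documentclass[10pt, conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Binary Inversion from Hypercontractivity: A Short Proof of a
Converse for Agreement Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the binary-inversion
communication converse of Hommura Moore and Esposito. As in their
theorem, the source is memoryless, the protocol is deterministic and
one-way, and Alice's key is exactly uniform. The source alphabets may be
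any finite sets. The proof is the standard hypercontractive argument,
with the indicator of Bob's list of candidate keys replaced by a
two-valued weight. It uses only H\"older's inequality, Jensen's
inequality and an induction on the block length. It also gives an
explicit form of the bound that requires no root finding.
\end{abstract}

\section{Introduction}

Two parties who observe imperfectly correlated samples must in general
communicate if they are to agree reliably on a long random key.
Hypercontractivity is well suited to quantifying this cost, because its
constants do not depend on the number of independent samples (see
Ahlswede and G\'acs~\cite{AG76}). Liu, Cuff and Verd\'u~\cite{LCV15}
used it for a one-shot converse in key generation. Guruswami and
Radhakrishnan~\cite{GR16} used it to trade communication against the
probability of agreement over binary symmetric and erasure channels, and
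Zhao~\cite{Zhao} treated general channels. Recently, Hommura Moore and
Esposito~\cite[Theorem~V.2]{HE26} sharpened the hypercontractive converse
by inverting a binary R\'enyi divergence. Their theorem concerns
deterministic one-way protocols that extract an exactly uniform key from
a memoryless binary source.

The proof in~\cite{HE26} goes through R\'enyi contraction. It starts
from the tensorization of hypercontractivity. An inequality of
Raginsky~\cite{Rag13} and the monotonicity of R\'enyi divergence in its
order then give a strong data-processing inequality (SDPI). The ordinary
data-processing inequality reduces each key value to a binary experiment,
and joint convexity averages these experiments. Finally, the binary
divergence is inverted using its monotonicity in each argument. One
could replace the middle of this chain by the list-decoding Fano
inequality of Sason and Verd\'u~\cite[Theorem~8]{SV18}, but that result
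is itself derived from data processing and a convexity lemma.

We show that everything after tensorization can be replaced by one use
of Jensen's inequality and one substitution. The standard converse gives
weight $1$ to the keys that Bob might output and weight $0$ to the rest.
The same computation works for any weights $a\ge b\ge0$, and one choice
of these weights returns the binary-inversion bound exactly, already
solved for the length of the message. We include the short proof of
tensorization, so the argument starts from the definitions.

The ingredients are known, and our contribution is to combine them into
a direct proof of this theorem. Applying hypercontractivity to each key
value and summing by concavity is the method of~\cite{GR16} and
\cite[Theorem~10]{LCV15}. Two-valued test functions are the dual form of
binary data processing. Esposito, Gastpar and Issa~\cite[\S7.1]{EGI24}
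use them to derive a Fano-type inequality, and Bruno, Vandenbroucque and
Esposito~\cite[Appendix~B]{BVE26} use them in hypothesis testing.

\section{Preliminaries}

Logarithms are to base $2$. Throughout, $\alpha>1$ and
$\alpha'=\alpha/(\alpha-1)$.

\subsection{Markov kernels}

Let $X$ and $Y$ take values in finite sets $\mathsf X$ and $\mathsf Y$,
with $X\sim\mu$ and $P_{Y|X}=K$. The law of $Y$ is written $\mu K$, and
the dual operator is $K^\star f(y)=\E[f(X)\mid Y=y]$. Let
$\beta=\beta_K(\alpha)$ be the least number in $[1,\alpha]$ such that
\begin{equation}\label{eq:HC}
 \norm{K^\star f}_{L^\alpha(\mu K)}\le\norm{f}_{L^\beta(\mu)}
 \quad\text{for all } f:\mathsf X\to\mathbb R .
\end{equation}
It exists because \eqref{eq:HC} holds at $\beta=\alpha$, by Jensen's
inequality, and the right side is continuous in $\beta$. As
in~\cite{HE26}, put
\begin{equation}\label{eq:h}
 h_\alpha=h_\alpha(\mu,K):=\alpha'\,(1-1/\beta).
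\end{equation}

\subsection{Binary R\'enyi divergence}

For $p,q\in(0,1)$, the divergence $d_\alpha(p\|q)$ is defined by
\begin{equation}\label{eq:d}
 2^{(\alpha-1)d_\alpha(p\|q)}
 =q\Bigl(\frac pq\Bigr)^{\alpha}
  +(1-q)\Bigl(\frac{1-p}{1-q}\Bigr)^{\alpha}.
\end{equation}
It vanishes at $q=p$, and it is nonnegative by Jensen's inequality.

\section{Two-function hypercontractivity}

Let $(X^n,Y^n)$ consist of $n$ independent copies of $(X,Y)$. The next
lemma and its proof are standard (cf.~\cite[\S9.4]{OD14}).

\begin{lemma}\label{lem:two}
For all $f:\mathsf X^n\to[0,\infty)$ and $g:\mathsf Y^n\to[0,\infty)$,
\[
 \E\bigl[f(X^n)^{1/\beta}g(Y^n)^{1/\alpha'}\bigr]
 \le\bigl(\E f(X^n)\bigr)^{1/\beta}\bigl(\E g(Y^n)\bigr)^{1/\alpha'}.
\]
\end{lemma}

\begin{proof}
For $n=1$, the left side is
$\E[K^\star(f^{1/\beta})(Y)\,g(Y)^{1/\alpha'}]$. By H\"older's
inequality and \eqref{eq:HC}, this is at most
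$\norm{f^{1/\beta}}_{\beta}\norm{g^{1/\alpha'}}_{\alpha'}$, which is the
right side.

For $n>1$, condition on the first $n-1$ pairs and apply the case $n=1$
to the last pair. This shows that the left side does not decrease when
$f$ and $g$ are replaced by their averages over the last coordinate. The
right side is unchanged, so the claim follows by induction.
\end{proof}

\section{Communication assisted agreement distillation}

\subsection{Setting}\label{ss:setting}

We use the model of~\cite[\S V-A]{HE26}, where
$\mathsf X=\mathsf Y=\{0,1\}$, but allow any finite alphabets. Fix
integers $n,k\ge1$ and real numbers $c\in(0,1)$ and $\gamma>0$. Set
$m=\lfloor ck\rfloor$.

Alice holds $X^n$ and Bob holds $Y^n$. Alice's key $Z=g_A(X^n)$ is
uniform on $\{0,1\}^k$, so each set $A_z=g_A^{-1}(z)$ has probability
$2^{-k}$. She transmits $M=f_c(X^n)\in\{0,1\}^m$, and Bob outputs
$\widehat Z=g_B(Y^n,M)\in\{0,1\}^k$. All three maps are deterministic.
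We write
\[
 p:=2^{-\gamma k},\qquad r:=2^{m-k},
\]
and we assume that $\Pr[\widehat Z=Z]\ge p$.

Before the message arrives, Bob's \emph{list} of candidate keys is
\[
 L(y):=\{g_B(y,u):u\in\{0,1\}^m\},\qquad y\in\mathsf Y^n .
\]
It contains at most a fraction $r$ of the $2^k$ keys.

\subsection{Communication converses}

We begin by running the standard argument with two weights.

\begin{lemma}\label{lem:weights}
In the setting of \S\ref{ss:setting}, for all $a\ge b\ge0$,
\begin{equation}\label{eq:weights}
 \bigl(p\,a^{1/\alpha'}+(1-p)\,b^{1/\alpha'}\bigr)^{\alpha'}
 \le2^{kh_\alpha}\bigl(ra+(1-r)b\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $w_z(y)=a$ if $z\in L(y)$, and $w_z(y)=b$ otherwise. Then
$2^{-k}\sum_zw_z(y)\le ra+(1-r)b$ for every $y$, and
\begin{align}
 &p\,a^{1/\alpha'}+(1-p)\,b^{1/\alpha'}\notag\\
 &\qquad\le\sum_z\E\bigl[\1_{A_z}(X^n)\,w_z(Y^n)^{1/\alpha'}\bigr]
   \label{eq:s1}\\
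 &\qquad\le2^{-k}\sum_z\bigl(2^{kh_\alpha}\,\E w_z(Y^n)\bigr)^{1/\alpha'}
   \label{eq:s2}\\
 &\qquad\le\bigl(2^{kh_\alpha}(ra+(1-r)b)\bigr)^{1/\alpha'}.
   \label{eq:s3}
\end{align}
Here \eqref{eq:s1} holds because $w_Z(Y^n)$ is always at least $b$ and
equals $a$ when $\widehat Z=Z$. Step \eqref{eq:s2} is
Lemma~\ref{lem:two}, since $2^{-k/\beta}=2^{-k}2^{kh_\alpha/\alpha'}$ by
\eqref{eq:h}. Step \eqref{eq:s3} is Jensen's inequality for the concave
function $x\mapsto x^{1/\alpha'}$.
\end{proof}

The converse of Hommura Moore and Esposito is a special case of
\eqref{eq:weights}.

\begin{theorem}[{\cite[Theorem~V.2]{HE26}}]\label{thm:main}
In the setting of \S\ref{ss:setting}, for each $\alpha>1$ let
$q_\alpha(\gamma)\in(0,p]$ satisfy
$d_\alpha(p\|q_\alpha(\gamma))=kh_\alpha$. Then
$r\ge q_\alpha(\gamma)$ for every $\alpha>1$, and therefore
\[
 c\ge C_{\mathrm{BI}}(\gamma):=
 \sup_{\alpha>1}\Bigl[1+\frac1k\log q_\alpha(\gamma)\Bigr]_+ .
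\]
\end{theorem}

\begin{proof}
Let $q\in(0,p)$ satisfy $d_\alpha(p\|q)\ge kh_\alpha$. Take
\begin{equation}\label{eq:ab}
 a=\Bigl(\frac pq\Bigr)^{\alpha},\qquad
 b=\Bigl(\frac{1-p}{1-q}\Bigr)^{\alpha},
\end{equation}
so that $a>1>b$, and let $S=qa+(1-q)b$. Since $p\,a^{1/\alpha'}=qa$ and
$(1-p)\,b^{1/\alpha'}=(1-q)b$, the left side of \eqref{eq:weights} is
$S^{\alpha'}$. By \eqref{eq:d},
$S^{\alpha'}=2^{d_\alpha(p\|q)}S\ge2^{kh_\alpha}S$. Hence
\eqref{eq:weights} gives
\[
 qa+(1-q)b\le ra+(1-r)b,
\]
that is, $q\le r$.

If $h_\alpha>0$, then $q_\alpha(\gamma)<p$, and we take
$q=q_\alpha(\gamma)$. If $h_\alpha=0$, then every $q\in(0,p)$ is allowed,
and we let $q\uparrow p$. In both cases
$q_\alpha(\gamma)\le r\le2^{(c-1)k}$. Taking logarithms and using $c>0$
completes the proof.
\end{proof}

Leaving the weights free gives a bound with no equation to solve.

\begin{corollary}\label{cor:explicit}
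In the setting of \S\ref{ss:setting}, for all $\alpha>1$ and
$t\in[0,1)$,
\[
 2^{(c-1)k}\ge\rho_\alpha(t):=
 \frac{2^{-kh_\alpha}\bigl(p+(1-p)t\bigr)^{\alpha'}-t^{\alpha'}}
      {1-t^{\alpha'}} .
\]
If $h_\alpha>0$, then $\rho_\alpha(t)=q_\alpha(\gamma)$ for some
$t\in(0,1)$.
\end{corollary}

\begin{proof}
With $a=1$ and $b=t^{\alpha'}$, inequality \eqref{eq:weights} rearranges
to $r\ge\rho_\alpha(t)$. If $h_\alpha>0$, take the weights \eqref{eq:ab}
with $q=q_\alpha(\gamma)$. They make \eqref{eq:weights} an equality when
$r$ is replaced by $q$. Both sides of \eqref{eq:weights} are homogeneous
of degree one in $(a,b)$, so $t=(b/a)^{1/\alpha'}$ gives
$\rho_\alpha(t)=q$.
\end{proof}

\begin{remark}[The standard converse]
At $t=0$, Corollary~\ref{cor:explicit} reads
$c\ge1-h_\alpha-\alpha'\gamma$. Optimizing over $\alpha$ gives the
hypercontractive converse of~\cite{GR16,Zhao}, denoted
$C_{\mathrm{HC}}(\gamma)$ in~\cite{HE26}. Thus the whole gain of
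$C_{\mathrm{BI}}$ over $C_{\mathrm{HC}}$ comes from giving positive weight
to the keys outside Bob's list.
\end{remark}

\begin{remark}[The SDPI constant]
The same proof covers the converse in~\cite{HE26} that is stated through
the $n$-letter SDPI constant. Write
$D_\alpha(\nu\|\pi)=\alpha'\log\norm{\mathrm d\nu/\mathrm d\pi}_{L^\alpha(\pi)}$,
and let $\eta\ge0$ be the least constant such that
\[
 D_\alpha\bigl(\nu K^{\otimes n}\|(\mu K)^{\otimes n}\bigr)
 \le\eta\,D_\alpha(\nu\|\mu^{\otimes n})
\]
for all $\nu\ll\mu^{\otimes n}$. The law $\nu$ of $X^n$ given $Z=z$ has
$D_\alpha(\nu\|\mu^{\otimes n})=k$. The density of $\nu K^{\otimes n}$
with respect to $(\mu K)^{\otimes n}$ therefore has $L^\alpha$-norm at
most $2^{k\eta/\alpha'}$, and H\"older's inequality gives \eqref{eq:s2}
with $\eta$ in place of $h_\alpha$. No other step uses the definition of
$h_\alpha$. So Lemma~\ref{lem:weights}, Theorem~\ref{thm:main} and
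Corollary~\ref{cor:explicit} all hold with $\eta$ in place of $h_\alpha$.
The case $t=0$ is then $c\ge1-\eta-\alpha'\gamma$, which is
\cite[Corollary~V.4]{HE26}.
\end{remark}

\subsection{Example}

\begin{example}[Binary symmetric channel]\label{ex:bsc}
Let $X$ be a uniform bit, and let $K$ flip it with probability $\lambda$.
Then $\beta_K(\alpha)=1+(1-2\lambda)^2(\alpha-1)$; see~\cite{OD14} and
\cite[(5)]{HE26}. For $\lambda=0.1$, $k=20$ and $\gamma=0.01$, the
numerically optimized values in \cite[Example~V.7]{HE26} are
$C_{\mathrm{HC}}\approx0.2604$ and $C_{\mathrm{BI}}\approx0.2640$.

Take $\alpha=6/5$, so that $\alpha'=6$ and $h_\alpha=32/47$, and take
$t=0.09$. Then $\rho_\alpha(t)\approx3.70\times10^{-5}$, and
Corollary~\ref{cor:explicit} gives
\[
 c\ge1+\tfrac1{20}\log\rho_\alpha(t)\approx0.2639 .
\]
This one evaluation of a closed formula recovers nearly all of the
improvement.
\end{example}

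\section*{AI Statement}
This paper was written by an AI system (Claude). The decimal values in
Example~\ref{ex:bsc} are illustrative, and no proof depends on them.

\end{document}
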